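# A Short Entropy Proof of Generalization Bounds for Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In pairwise learning, the loss of a model is evaluated on two examples at a time. Lei, Ledent and Kloft showed that a $\gamma$-uniformly stable pairwise algorithm trained on $n$ examples has, with high probability, a generalization gap of order $\gamma\log n+n^{-1/2}$. The known proofs reduce the problem to a moment inequality for sums of dependent functions, which carries most of the difficulty. We give a direct proof that uses only the inequalities of Pinsker and Cauchy–Schwarz. The idea is to condition on the event that the gap is large and to reveal the sample in random order. The argument recovers the theorem under its original assumptions and with smaller constants. It also replaces the product $\log n\log(1/\delta)$ by $\log(1/\delta)+\sqrt{\log n\log(1/\delta)}$, where $\delta$ is the failure probability.

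## 1 Introduction

Ranking, metric learning and AUC maximization all judge a model by how it treats pairs of examples. Two kinds of dependence complicate the generalization analysis of such problems. The model depends on the data on which it is evaluated, and the terms of the empirical risk share examples with one another.

Uniform stability [1, 3] limits the first kind of dependence by requiring that one training example change the loss by at most $\gamma$. The classical analysis yields a high-probability bound whose stability term is $\gamma\sqrt n$. The main theorem of Lei, Ledent and Kloft [7, Theorem 1] lowers this term to $\gamma\log n$. Their proof splits the gap into $2n$ pointwise sums and applies to each a moment inequality of Bousquet, Klochkov and Zhivotovskiy [4].

This paper proves the theorem without that reduction and without any moment inequality. Conditioning the sample on an event of probability $e^{-D}$ creates a relative entropy of $D$. We reveal the examples one at a time and bound each change in the expected gap by the relative entropies at that step. The resulting estimates add up to the theorem. The test pair is treated as a single variable throughout, so the pairwise structure needs no separate argument.

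**Structure**. Section 2 discusses earlier proofs and Section 3 fixes notation. The results are stated in Section 4, illustrated in Section 5 and summarized in Section 6. Appendices A and B contain the complete proofs.

## 2 Related Work

We group the closest work by its method of proof.

The first approach uses multiscale decompositions. Feldman and Vondrák [5] obtained nearly optimal bounds for pointwise learning by recursive sample splitting and truncation. Bousquet, Klochkov and Zhivotovskiy [4] sharpened and simplified their argument. They telescope conditional expectations along nested dyadic partitions. At each scale they combine the moment form of McDiarmid's inequality with the Marcinkiewicz–Zygmund inequality. Together with the reduction in [7], this is the simplest earlier proof of the pairwise theorem known to us. We retain from [4] the idea of telescoping over partial averages of the loss.

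The second approach, due to Nguyen-Cung and Nguyen, removes the factor $\log n$ from the inequality of [4] by longer arguments. In [10] they count fixed points of a random map on the discrete cube, control a square function by the inequalities of Poincaré and McDiarmid, and transfer the estimate to general product spaces. In [11] they treat Hilbert-valued sums through Hoeffding projections, a weak type $(1,1)$ estimate and interpolation.

Our tools come from information theory. Proving concentration by conditioning on an event and then applying the chain rule and Pinsker's inequality is the method of Marton [8]. The observation that revealing random coordinates leaves the others nearly independent is known as pinning or correlation rounding [9, 12], and it also underlies entropy proofs of finite de Finetti theorems [2]. Averaging entropies over subsets of a given size goes back to Han [6]. Our contribution is to combine these ideas with the double centering of the increments of a stable loss. We are not aware of an earlier stability proof along these lines.

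## 3 Background

### 3.1 Pairwise learning

Let $S=(z_1,\ldots,z_n)$, $n\ge2$, consist of independent draws from a probability measure $\rho$ on a measurable space $\mathcal Z$. For a model $\mathbf w\in\mathcal W$ and a loss $\ell:\mathcal W\times\mathcal Z^2\to\mathbb R$, the empirical and population risks are

$$R_S(\mathbf w)=\frac1{n(n-1)}\sum_{i\ne j}\ell(\mathbf w;z_i,z_j),\qquad R(\mathbf w)=\int\ell(\mathbf w;y)\,d\rho^2(y).$$

Here and below, $y\in\mathcal Z^2$ denotes a pair of examples. An algorithm is a map $A:\mathcal Z^n\to\mathcal W$ for which $(S,y)\mapsto\ell(A(S);y)$ is measurable. It may depend on the order of the examples. Its generalization gap is

$$\Delta(S)=R(A(S))-R_S(A(S)).$$

### 3.2 Algorithmic stability

**Definition 1** (Uniform stability [1, 3]). The algorithm $A$ is $\gamma$-uniformly stable if
$$|\ell(A(S);y)-\ell(A(S');y)|\le\gamma$$
for every $y\in\mathcal Z^2$ and all $S,S'\in\mathcal Z^n$ that differ in at most one position.

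### 3.3 Relative entropy

Densities, integrals and $L_1$-norms are taken with respect to the appropriate power of $\rho$. In particular, the constant $1$ is the density of independent examples. For probability densities $p,q$, put $\mathrm{KL}(p\|q)=\int p\log(p/q)$. The only result we quote is Pinsker's inequality [13, Lemma 2.5]:

$$\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q).\tag{3.1}$$

## 4 Main Results

The following bound is proved in Appendix A.

**Theorem 1.** *Let $A$ be $\gamma$-uniformly stable, and assume $|\mathbb E_S[\ell(A(S);y)]|\le M$ for every $y\in\mathcal Z^2$. Put*

$$V=\frac{M^2}{n-1}+4\gamma^2\sum_{m=1}^{n-2}\frac1m.$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|\Delta(S)|\le4\gamma+6\gamma\log(2/\delta)+2\sqrt{V\log(2/\delta)}.\tag{4.1}$$

Bounding the harmonic sum, as we do in Appendix B, puts the result in the form used in [7].

**Corollary 2.** *Under the same assumptions, with probability at least $1-\delta$,*

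$$|\Delta(S)|\le4\gamma+2M(n-1)^{-\frac12}\sqrt{\log(e/\delta)}+10\gamma\lceil\log_2(n-1)\rceil\log(e/\delta).\tag{4.2}$$

**Remark 1** (Comparison of statements). Theorem 1 of [7] is (4.2) for $\delta<1/e$, with $12\sqrt2e\approx46$ in place of $2$ and $48\sqrt6e\approx320$ in place of $10$. Corollary 2 therefore contains it in full. The stability terms in (4.1) have order $\gamma\log(1/\delta)+\gamma\sqrt{\log n\log(1/\delta)}$. Inserting the inequality of [10] into the reduction of [7] gives the order $\gamma\log(1/\delta)$. Our bound matches that order when $\delta\le1/n$, and is weaker by a factor $\sqrt{\log n}$ at constant confidence.

**Remark 2** (Comparison of proofs). The route through [7] and [4] needs resampled surrogates for the losses, their splitting into pointwise sums, dyadic partitions, two moment inequalities and a conversion of moments into tails. Our proof consists of one telescoping sum, whose terms are estimated by (3.1).

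The gain over the classical rate comes from one identity. Revealing an example $x$ changes the averaged, centered loss at a test pair $y$ by a function $h(x,y)$ that has mean zero in *each* argument. Using only the centering in $x$, Pinsker's inequality would give the rate $\gamma\sqrt n$. Using both, the biases that conditioning creates in $x$ and in $y$ enter only through their product. What remains is the dependence between $x$ and $y$, and the random order makes it small on average.

## 5 Applications

For regularized ranking and metric learning, the authors of [7] apply their theorem with $\gamma=O(n^{-1/2})$ and $M=O(1)$, after subtracting the loss of a fixed reference model. Theorem 1 allows signed losses and so covers this use. In this regime it gives, for $\delta<1/e$,

$$|\Delta(S)|=O\Big(n^{-\frac12}\big(\log(1/\delta)+\sqrt{\log n\log(1/\delta)}\big)\Big),$$

in place of $O(n^{-1/2}\log n\log(1/\delta))$. At $\delta=1/n$, this saves a factor $\log n$.

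## 6 Conclusion

The high-probability bound of [7] for uniformly stable pairwise learning follows from Pinsker's inequality applied along a random ordering of the sample. The proof needs no concentration inequality for dependent sums and improves the original bound. We do not know whether an equally short argument can remove the remaining factor $\sqrt{\log n}$ and reach the rate of [10, 11] at every confidence level.

## References

[1] S. Agarwal and P. Niyogi. Generalization bounds for ranking algorithms via algorithmic stability. *Journal of Machine Learning Research*, 10, 2009.

[2] M. Berta, L. Gavalakis, and I. Kontoyiannis. A third information-theoretic approach to finite de Finetti theorems. arXiv:2304.05360, 2023.

[3] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2, 2002.

[4] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *Conference on Learning Theory*, 2020.

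[5] V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *Conference on Learning Theory*, 2019.

[6] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36, 1978.

[7] Y. Lei, A. Ledent, and M. Kloft. Sharper generalization bounds for pairwise learning. In *Advances in Neural Information Processing Systems*, 2020.

[8] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32, 1986.

[9] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

[10] T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

[11] T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.

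[12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *ACM-SIAM Symposium on Discrete Algorithms*, 2012.

[13] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Proof of Theorem 1

Any two samples differ in at most $n$ positions, so the assumptions give $|\ell(A(S);y)|\le M+n\gamma$. All integrals of the loss therefore exist and may be interchanged. We begin with the estimate for a single step.

**Lemma A.1.** *Let $r(x,y)$ be a probability density on $\mathcal Z\times\mathcal Z^2$ with marginal densities $p(x)$ and $q(y)$. Let $h$ be measurable with $|h|\le\beta$. Suppose $\int h(x,y)\,d\rho(x)=0$ for every $y$ and $\int h(x,y)\,d\rho^2(y)=0$ for every $x$. Then*

$$\Big|\int hr\Big|\le\beta\Big(\sqrt{2\,\mathrm{KL}(r\|pq)}+\mathrm{KL}(p\|1)+\mathrm{KL}(q\|1)\Big).$$

*Proof.* Since $\int hp=\int hq=\int h=0$, we have

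$$\int hr=\int h\,(r-pq)+\int h\,(p-1)(q-1).$$

Hence $|\int hr|\le\beta\big(\|r-pq\|_1+\|p-1\|_1\|q-1\|_1\big)$. Now use $ab\le(a^2+b^2)/2$ and (3.1). $\square$

*Proof of Theorem 1.* We will show that every event $B\subseteq\mathcal Z^n$ of probability $e^{-D}>0$ satisfies

$$\big|\mathbb E[\Delta(S)\mid B]\big|\le4\gamma+6\gamma D+2\sqrt{VD}.\tag{A.1}$$

This suffices. Indeed, let $t$ be the right-hand side of (4.1). If $B=\{\Delta>t\}$ or $B=\{\Delta<-t\}$ had probability greater than $\delta/2$, then the left-hand side of (A.1) would exceed $t$, while its right-hand side would be at most $t$.

To prove (A.1), put

$$f(S)=e^{D}\,\mathbb I[S\in B],\qquad g(S;y)=R(A(S))-\ell(A(S);y).$$

Thus $f$ is the density of $S$ given $B$. The function $g$ has mean zero in $y$, and replacing one example of $S$ changes it by at most $2\gamma$. For $I\subseteq\{1,\ldots,n\}$, let $f_I$ and $g_I$ be obtained by integrating out the examples $z_i$, $i\notin I$, against $\rho$. In $g_I$, the argument $y$ is held fixed during this integration.

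Draw $S$ from the density $f$ and, independently, a uniform random permutation $\pi$ of $\{1,\ldots,n\}$. Write $\mathbb E_B$ for the expectation over both. The revealed indices and the test pair are

$$I_k=\{\pi(1),\ldots,\pi(k)\},\qquad J=\{\pi(n-1),\pi(n)\},\qquad Y=(z_{\pi(n-1)},z_{\pi(n)}).$$

**Step 1: entropies.** Given $\pi$ and $(z_i)_{i\in I_k}$, the conditional densities of the next example $z_{\pi(k+1)}$, of $Y$, and of the two together are

$$p_k=\frac{f_{I_{k+1}}}{f_{I_k}},\qquad q_k=\frac{f_{I_k\cup J}}{f_{I_k}},\qquad r_k=\frac{f_{I_{k+1}\cup J}}{f_{I_k}},$$

for $k\le n-1$, $k\le n-2$ and $k\le n-3$, respectively. The denominator is almost surely positive.

Let $H_k=\mathbb E_B\log f_{I_k}(S)$, which is finite because each $f_I\log f_I$ is bounded. Then $H_0=0$ and $H_n=D$. For $k\le n-2$, the set $I_k\cup J$ has the same law as $I_{k+2}$ and is independent of $S$, so $\mathbb E_B\log f_{I_k\cup J}(S)=H_{k+2}$. Taking logarithms of the ratios above gives

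$$\begin{aligned}
\mathbb E_B\,\mathrm{KL}(p_k\|1)&=H_{k+1}-H_k=:d_k,\\
\mathbb E_B\,\mathrm{KL}(q_k\|1)&=H_{k+2}-H_k=:c_k,\\
\mathbb E_B\,\mathrm{KL}(r_k\|p_kq_k)&=H_{k+3}-H_{k+2}-H_{k+1}+H_k=c_{k+1}-c_k.
\end{aligned}$$

In particular, all three quantities are nonnegative. Since $\sum_{k=0}^{n-1}d_k=D$ and $c_k=d_k+d_{k+1}$, summation by parts gives

$$(n-1)c_0+\sum_{k=0}^{n-3}(n-2-k)(c_{k+1}-c_k)=\sum_{k=0}^{n-2}c_k\le2D.\tag{A.2}$$

**Step 2: increments.** Let $\phi_k=\mathbb E_B\,g_{I_k}(S;Y)$. Averaging over $\pi$ shows that $\phi_n=\mathbb E[\Delta(S)\mid B]$, and stability gives $|\phi_n-\phi_{n-2}|\le4\gamma$.

At the other end, $g_\emptyset=\int\bar\ell-\bar\ell$, where $\bar\ell(y)=\int\ell(A(S);y)\,d\rho^n(S)$ satisfies $|\bar\ell|\le M$. By (3.1) and the inequality $\mathbb E\sqrt U\le\sqrt{\mathbb EU}$,

$$|\phi_0|=\Big|\mathbb E_B\int\bar\ell\,(1-q_0)\Big|\le M\sqrt{2c_0}.$$

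For $0\le k\le n-3$, fix $\pi$ and $(z_i)_{i\in I_k}$, and regard $h=g_{I_{k+1}}-g_{I_k}$ as a function of $x=z_{\pi(k+1)}$ and $y$. It has mean zero in $y$ because $g$ does. Since $g_{I_k}$ is the $\rho$-average of $g_{I_{k+1}}$ over $x$, the function $h$ also has mean zero in $x$, and stability gives $|h|\le2\gamma$. We have $\phi_{k+1}-\phi_k=\mathbb E_B\int hr_k$. Applying Lemma A.1 and averaging as before yields

$$|\phi_{k+1}-\phi_k|\le2\gamma\Big(\sqrt{2(c_{k+1}-c_k)}+d_k+c_k\Big).$$

**Step 3: summation.** Adding these estimates and using $\sum_k(d_k+c_k)\le3D$, we obtain

$$|\phi_n|\le4\gamma+6\gamma D+\Big[M\sqrt{2c_0}+2\gamma\sum_{k=0}^{n-3}\sqrt{2(c_{k+1}-c_k)}\Big].$$

By the Cauchy–Schwarz inequality with the weights in (A.2), the bracket is at most

$$\Big(\frac{M^2}{n-1}+\sum_{k=0}^{n-3}\frac{4\gamma^2}{n-2-k}\Big)^{1/2}(4D)^{1/2}=2\sqrt{VD}.$$

This proves (A.1), and with it the theorem. $\square$

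## B Proof of Corollary 2

Let $\Lambda=\log(e/\delta)\ge1$ and $N=\lceil\log_2(n-1)\rceil$. If $n=2$, then $|\ell(A(S);y)|\le M+2\gamma$. Hence $|\Delta(S)|\le4\gamma+2M$ for every $S$, which implies (4.2).

If $n\ge3$, then $N\ge1$ and $\sum_{m=1}^{n-2}1/m\le\sum_{m=1}^{2^N-1}1/m\le N$. Thus $\sqrt V\le M(n-1)^{-1/2}+2\gamma\sqrt N$, and the right-hand side of (4.1) is at most

$$4\gamma+2M(n-1)^{-\frac12}\sqrt\Lambda+6\gamma\Lambda+4\gamma\sqrt{N\Lambda}\ \le\ 4\gamma+2M(n-1)^{-\frac12}\sqrt\Lambda+10\gamma N\Lambda.\qquad\square$$
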